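# Optimal Spectrum-Adaptive Generalization Bounds for Deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the singular values of the weights control the generalization gap of a deep Transformer. Consider depth $L$, hidden dimension $N$, layerwise propagation constant $C>1$, and singular values bounded by $s_1\ge\dots\ge s_N$. We show that the gap is at most $\sqrt{\mathcal H/n}$ up to logarithmic factors, where
$$\mathcal H=N\sum_{i=1}^{L}\sum_{j=1}^{N}\log\Big(1+C^{2i}\,\frac{r}{N}\,s_j^2\Big),\qquad r=\sum_j s_j^2 .$$
For ReLU Transformers we prove that $\mathcal H$ is optimal, up to subpolynomial factors, for every width, every depth and every profile with a fixed number of noncontracting directions. This gives the optimal rates for the rank, Schatten and power-law classes of Sakai and Imaizumi (2026), and improves their bounds by polynomial factors. It also shows that beyond logarithmic depth, polynomial spectral decay is no better than no decay. The upper bound holds post hoc, and it extends to residual connections, multi-head attention and RMSNorm.

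## 1 Introduction

The weight matrices of trained Transformers often have decaying singular values. A basic question for generalization theory is how many samples this decay saves.

Edelman et al. (2022) and Trauger and Tewari (2024) bounded the generalization gap of deep Transformers by mixed norms of the weights times a propagation factor $K=C^L$. Sakai and Imaizumi (2026) replaced mixed norms by Schatten quantities $\sum_j\sigma_j(W)^p$, with $p\in[0,2]$ chosen after training. Their bounds trade spectral complexity against depth and hidden dimension.

That work leaves the true trade-off open, since it has no lower bound. Two of its features are also puzzling. The power of $N$ in the bound grows as the constraint moves from rank to Frobenius norm, although norm constraints usually reduce the role of dimension. Moreover, on every BERT checkpoint examined, the optimized bound selects $p=0$, so it uses no information about the spectrum except the rank.

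We identify the optimal trade-off. The cost of a weight matrix is a log-determinant,
$$D(W;t)=N\log\det\Big(I+\frac tN W^\top W\Big)=N\sum_j\log\Big(1+\frac{t\,\sigma_j(W)^2}{N}\Big),\tag{1}$$
where $t$ is essentially the squared downstream propagation factor times the squared Frobenius norm of the next feedforward matrix. The spectrum thus has a noise floor at $\sqrt{N/t}$. A singular direction above the floor costs $N$ parameters, and one below it costs only its squared size times $t$. In the early layers the floor is about $\sqrt{N/r}/K$. This can be far above $1/K$, the level at which a direction can simply be discarded.

**Table 1.** Squared leading factor $B^2$ in bounds $\tilde O(B/\sqrt n)$, with $K=C^L$. Powers of $L$ are omitted in the middle column. Each entry of the right column has a matching lower bound for every $n$, up to logarithmic and $S^{o(1)}$ factors.

| Constraint | Sakai and Imaizumi | This paper |
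|---|---|---|
| $\sum_j\sigma_j^p\le S$, $p\in(0,2]$ | $(SK^p)^{\frac2{p+2}}N^{\frac{2p+2}{p+2}}$ | $\min\{K^2S^2,\ K^pS^{1+\frac p2}N^{1-\frac p2},\ L^2N^2\}$ |
| rank $\le S$ | $NS$ | $\min\{K^2S^2,\ L^2NS\}$ |
| $\sigma_j\lesssim j^{-\tau}$, $\tau>\frac12$ | $\min\{K^{\frac2{2\tau+1}}N^{\frac{2\tau+2}{2\tau+1}},\ N^2\}$ | $\min\{K^2,\ K^{\frac1\tau}N^{1-\frac1{2\tau}},\ L^2N^2\}$ |

The result has three consequences. First, as $p$ goes from $0$ to $2$, the correct exponent of $N$ in $B^2$ falls from $1$ to $0$. Second, there is an intermediate regime in which the truth lies polynomially below both parameter counting and any width-free bound. For $\sigma_j\asymp1/j$ and $K=N$, both of these give at least $N^2$, whereas the answer is $N^{3/2}$. Third, once $L\gg\log N$, singular values must be exponentially small in $L$ to help. A preference for the rank endpoint is therefore a real feature of deep models.

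Our contributions are the following.

- We prove a post hoc log-determinant bound (Theorem 3.1).
- We prove a matching lower bound for general singular-value profiles, including the dependence on depth (Theorem 3.2).
- We extend the upper bound to residual multi-head Transformers with normalization layers (Theorem 3.3).

Appendix A discusses related work and the origins of the techniques.

## 2 Preliminaries

### 2.1 Notation

Tokens are row vectors. We write $\|\cdot\|$ for the Euclidean norm, $\|W\|_2$ for the spectral norm, and $\|X\|_{2\to\infty}$ for the largest row norm. Fix constants $\kappa\ge C>1$ and put
$$K=C^L,\qquad \Lambda=\log(3nTNL),\qquad \omega(x)=\exp\sqrt{\log x\,\log\log x}=x^{o(1)} .$$
The notation $a\lesssim b$ hides a constant depending only on $\kappa$ and $C$. The notation $a\lessapprox b$ means $a\lesssim\Lambda^cb$ for an absolute constant $c$. In particular, it never hides $\log K$.

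### 2.2 Transformers

We use the architecture of Edelman et al. (2022) and Sakai and Imaizumi (2026). Inputs are matrices $X\in\mathbb R^{T\times N}$ with $\|X\|_{2\to\infty}\le1$. Let $\Pi$ project each row onto the unit ball. With query-key, value and feedforward matrices $Q_\ell,V_\ell,M_\ell\in\mathbb R^{N\times N}$, define
$$f_{\rm head}(X;Q,V)=\mathrm{SoftMax}(XQX^\top)XV,\qquad f_\ell(X)=\Pi\big(\phi(\Pi(f_{\rm head}(X;Q_\ell,V_\ell)))M_\ell\big).$$
The output is $f(X)=[f_L\circ\dots\circ f_1(X)]_{\rm CLS}\,w$, for a column vector $w$ with $\|w\|\le1$.

The activation $\phi$ acts coordinatewise, is $1$-Lipschitz and vanishes at zero. This covers ReLU and, after rescaling, GELU. Sakai and Imaizumi also allow activations that mix coordinates, which we do not.

Let $\mathcal F$ be the class of such networks in which every matrix has spectral norm at most $\kappa$ and
$$\|M_\ell\|_2\|V_\ell\|_2(1+4\|Q_\ell\|_2)\le C\qquad(2\le\ell\le L).\tag{2}$$
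The left side of (2) bounds the Lipschitz constant of $f_\ell$ in $\|\cdot\|_{2\to\infty}$, on matrices with rows in the unit ball (Sakai and Imaizumi, 2026, Lemma D.3).

### 2.3 Generalization gap

The loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. For $n$ i.i.d. examples, $\mathrm{GAP}(f)$ is the absolute difference between population and empirical risk. The worst-case gap of a class $\mathcal G$ is
$$\mathrm{GAP}_n(\mathcal G)=\sup\ \mathbb E\sup_{f\in\mathcal G}\mathrm{GAP}(f),$$
where the outer supremum is over distributions and losses.

## 3 Optimal spectrum-adaptive generalization bounds

Put $r_\ell=1+\|M_\ell\|_F^2$ for $\ell\le L$ and $r_{L+1}=1$, and let $t_\ell=\ell^2C^{2(L+1-\ell)}r_\ell$. The complexity of the trained weights is
$$\mathcal H(f)=L+D(Q_1;t_1)+D(V_1;t_1)+\sum_{\ell=1}^LD(M_\ell;t_{\ell+1}).$$

**Theorem 3.1 (Post hoc log-determinant bound).** With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
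$$\mathrm{GAP}(f)\lessapprox\sqrt{\frac{\mathcal H(f)+\log(1/\delta)}n}.\tag{3}$$

There is no index to tune. The query-key and value matrices after the first layer enter only through their spectral norms.

To state optimality, let $L\ge2$ and $N\ge32$. An *envelope* is a sequence $\kappa\ge s_1\ge\dots\ge s_N\ge0$ with $s_1\ge C$ and $s_{32}\ge1$. Nothing is assumed about its decay. Let $\mathcal F(s)$ consist of the networks in $\mathcal F$ such that $\sigma_j(W)\le s_j$ for all $j$ and all $W\in\{Q_1,V_1,M_1,\dots,M_L\}$. Put
$$r=\sum_js_j^2,\qquad r_0=\#\{j:s_j\ge1\},\qquad \mathcal H(s)=N\sum_{i=1}^L\sum_{j=1}^N\log\Big(1+C^{2i}\frac rNs_j^2\Big).$$

**Theorem 3.2 (Optimality for every envelope).** Let $\phi$ be the ReLU. For every envelope $s$ and every token length $T$,
$$\frac1\Omega\min\Big\{1,\sqrt{\frac{\mathcal H(s)}n}\Big\}\ \lessapprox\ \mathrm{GAP}_n(\mathcal F(s))\ \lessapprox\ \min\Big\{1,\sqrt{\frac{\mathcal H(s)}n}\Big\},$$
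where one may take

1. $\Omega=(r/r_0)\,\omega(r_0)^6$ for every $n\ge1$;
2. $\Omega=\omega(N)^6$ for every $n\ge N^2$.

Part 2 shows that $\sqrt{\mathcal H(s)}$ is the best leading factor $B$ in a bound $\tilde O(B/\sqrt n)$, up to $N^{o(1)}$, for every envelope. Part 1 determines the whole learning curve, including the overparameterized range, whenever $r\lesssim r_0$. If $r=O(1)$, the two sides differ only by logarithms.

The last result concerns blocks with residual connections and $H$ heads:
$$X'=\mathsf N\Big(X+\sum_{a=1}^Hf_{\rm head}(X;Q_{\ell,a},V_{\ell,a})\Big),\qquad f_\ell(X)=\mathsf N\big(X'+\phi(X'U_\ell)M_\ell\big).\tag{4}$$
Here $\mathsf N$ acts on each row, and is either $\Pi$ or the RMSNorm $x\mapsto x/\sqrt{\varepsilon_0+\|x\|^2}$ with $\varepsilon_0>0$.

**Theorem 3.3 (Residual multi-head Transformers).** For networks with blocks (4) and all spectral norms at most $\kappa$, the bound (3) holds with
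$$\mathcal H(f)=L+\sum_WD\big(W;\,C_1^L\max_\ell r_\ell\big).$$
The sum runs over all weight matrices and $w$. Both $C_1$ and the implied constant depend only on $\kappa$, $H$ and $\varepsilon_0$.

## 4 Proof outline

### 4.1 Upper bounds

The usual covering argument approximates each hidden vector within $\epsilon$ in Euclidean norm. This amounts to accuracy $\epsilon/\sqrt N$ per neuron. If the errors of different neurons were independent and centered, multiplying by the next matrix $M$ would average them, and accuracy $\epsilon/\|M\|_F$ would suffice. A nonsmooth activation, however, turns centered errors into biased ones.

We remove the bias by refining each neuron by a factor $2^{-j}$ with probability $4^{-j}$, and reweighting. Every refinement level then has the same bound on its expected cost. The random reweighting changes the next matrix, but concavity of $\log\det$ shows that its complexity grows only by a logarithmic factor. This factor does not compound across layers. Attention and normalization depend only on scalar bilinear forms, which are no more expensive to describe.

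### 4.2 Lower bounds

Two constructions are needed. The first stores up to $Nk$ bits in a matrix of rank $k$. Reading a single entry would give too weak a signal. We store Reed–Muller codewords instead, and recover one bit from all coordinates of a codeword at once. A decoder of rank $h$ gains a factor $\sqrt h$, which accounts for $r$ in $\mathcal H(s)$.

The second construction stores many bits in each weight of many layers, and spends the propagation factor on extracting them. It accounts for the logarithm and for the sum over $i$.

## 5 Examples

Appendix E verifies these examples. Constants may depend on $p$ or $\tau$, and the lower bounds are for the ReLU.

**Example 5.1 (Schatten constraints).** Fix $p\in(0,2]$ and $64C^p\le S\le N$. Restrict $\mathcal F$ by $\sum_j\sigma_j(W)^p\le S$ for all $3L$ matrices. For every $n$, the worst-case gap is $\min\{1,B/\sqrt n\}$, up to logarithms and $\omega(S)^6$, with
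$$B^2=\min\{K^2S^2,\ K^pS^{1+p/2}N^{1-p/2},\ L^2N^2\}.$$

**Example 5.2 (Rank constraints).** If all matrices have rank at most $S$, where $32\le S\le N$, the same holds with $B^2=\min\{K^2S^2,L^2NS\}$. At large depth the leading factor is therefore $L\sqrt{NS}$. The factor $\sqrt{LNS}$ displayed by Sakai and Imaizumi suppresses a logarithm of $K$. Our lower bound shows that the resulting extra $\sqrt L$ cannot be removed.

**Example 5.3 (Polynomial decay).** Fix $\tau>1/2$ and require $\sigma_j(W)\le C\min\{1,(32/j)^\tau\}$ for all matrices. Up to logarithms, the same holds with
$$B^2=\min\{K^2,\ K^{1/\tau}N^{1-1/(2\tau)},\ L^2N^2\}.$$
There are two transitions, at $K\approx N^{1/2}$ and $K\approx N^{\tau+1/2}$. The decay exponent affects the rate only between them.

## 6 Conclusion

A single log-determinant describes the statistical value of weight spectra, from the norm-based regime to parameter counting.

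Some questions remain. Our extremal networks have $Q_\ell=0$, so we do not determine whether the factor $1+4\|Q_\ell\|_2$ in (2) is sharp. The lower bound uses one envelope for all layers, and it is not proved for the architecture (4). When $r\gg r_0$ and $n<N^2$, the two bounds can differ by the factor $r/r_0$.

For deep models in our setting, a substantially better bound than parameter counting needs exponentially small singular values or information beyond the spectral envelope.

## Appendix A Additional related work

### A.1 Generalization bounds for Transformers

The closest work is Sakai and Imaizumi (2026). Truong (2024) gives rank-dependent bounds for one layer. Yang, Srebro and Li (2026) nearly determine the VC dimension of hard-attention Transformers with unrestricted weights, which is depth times parameter count up to logarithms. Proposition D.3 attains this order with constant margin and bounded, rapidly decaying singular values.

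### A.2 Norm-based and spectral bounds for neural networks

Bartlett et al. (2017) and Golowich et al. (2018) prove upper and lower bounds in terms of norms. Hsu et al. (2021) and Shamir (2026) sample neurons to obtain stable-rank bounds for feedforward networks, at rate $n^{-1/4}$. With squared Frobenius norms $S$, Shamir's sample complexity is $\tilde O(LK^4S^2/\epsilon^4)$ and has no dependence on width. The Frobenius endpoint of our bound is $K^2S^2/\epsilon^2$, with logarithmic dependence on width. Li and Xu (2026) use spectra of learned features, which is complementary to our use of weights.

Several of our ingredients are known. Splitting a matrix into a low-rank part and a Frobenius tail is the parametric interpolation of Ledent et al. (2025). Lemma C.2 is the perceptron argument of Zhang (2002). Randomized descriptions of networks are due to Daniely and Granot (2019, 2024), whose second paper handles one Lipschitz hidden layer. Lemma C.3 uses randomized multilevel debiasing as in Rhee and Glynn (2015).

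The lower bounds use local decoding of Reed–Muller codes (see Yekhanin, 2012), bit extraction (Bartlett et al., 1998, 2019) and Cantor-set encoding (Siegelmann and Sontag, 1995). Ou and Bölcskei (2024) prove quadratic depth dependence for covering numbers of ReLU networks with entrywise bounded weights.

## Appendix B Mathematical preliminaries

We use (1) for matrices of any shape, with $N$ always the hidden dimension. The function $D(W;t)$ is increasing and concave in $W^\top W$. For $a\ge1$ it satisfies
$$D(AWB;t)\le D(W;t\|A\|_2^2\|B\|_2^2),\qquad D(W;at)\le aD(W;t),\qquad \min\{N,t\|W\|_F^2\}\le2D(W;t).\tag{5}$$
The last inequality follows from $\sum_j\log(1+x_j)\ge\log(1+\sum_jx_j)$.

**Fact B.1 (Matrix Bernstein inequality; Tropp, 2012).** Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|_2\le b$. Let $v$ be the larger of $\|\sum\mathbb EZ_iZ_i^\top\|_2$ and $\|\sum\mathbb EZ_i^\top Z_i\|_2$, and put $x=\log((d_1+d_2)/\delta)$. With probability at least $1-\delta$,
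$$\Big\|\sum Z_i\Big\|_2\lesssim\sqrt{vx}+bx .$$
Consequently, independent matrices $0\preceq Y_i\preceq bI$ satisfy $\|\sum Y_i\|_2\lesssim\|\sum\mathbb EY_i\|_2+bx$ with the same probability.

**Fact B.2 (Dudley's integral and Bartlett and Mendelson, 2002).** Suppose a class of $[-1,1]$-valued functions has, on every sample and for every $\epsilon\in(0,1]$, a uniform $\epsilon$-cover of log-cardinality at most $h/\epsilon^2$, where $h\ge1$. Then, with probability at least $1-\delta$, all its members satisfy
$$\mathrm{GAP}(f)\lesssim\log(3n)\sqrt{h/n}+\sqrt{\log(2/\delta)/n}.$$

## Appendix C Metric entropy bounds

We construct covers by sending messages. An encoder sees the weights. A decoder sees only the architecture, the sample, the target accuracy and a self-delimiting binary message. An object is *known* if the decoder can compute it from what has been sent. If messages of length at most $b$ reproduce every function in a class within $\epsilon$ on the sample, the class has an $\epsilon$-cover of size at most $2^{b+1}$.

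### C.1 Matrices and linear functions

**Lemma C.1.** Let $W$ have $O(N\Lambda)$ rows and columns, and let $\eta\in(0,1]$ be known. A message of length $\lessapprox1+D(W;\eta^{-2})$ determines a matrix $W_0$ with
$$\eta^{-2}\|W-W_0\|_F^2\lesssim1+D(W;\eta^{-2}).$$
Moreover, $\|W_0-WP\|_F\le\eta/N$ for some orthogonal projection $P$.

*Proof.* Take the singular triples $(\sigma_j,u_j,v_j)$ with $\sigma_j\ge\eta\sqrt N$, and let $P$ project onto their right singular vectors. For each triple send $a_j=\lceil\log_2(\sigma_j/\eta)\rceil$. Then send the entries of $2^{-a_j}\sigma_ju_j/\eta$ and of $v_j$, which lie in $[-1,1]$, to $a_j+O(\Lambda)$ binary digits. This determines $WP$ within $\eta/N$.

The cost of triple $j$ is $\lesssim N\Lambda(a_j+\Lambda)\lessapprox N\log(1+\sigma_j^2/(N\eta^2))$. Each remaining singular value satisfies $\sigma_j^2/\eta^2\le2N\log(1+\sigma_j^2/(N\eta^2))$. ∎

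We call $W_0$ a *reference* for $W$ at scale $\eta$.

**Lemma C.2.** Let $\tau>0$ and vectors $x_1,\dots,x_m$ of norm at most one be known. For any $\theta$, a message of length $\lesssim(1+\|\theta\|^2/\tau^2)\log(2m)$ determines every $\langle\theta,x_i\rangle$ within $\tau$.

*Proof.* Start from $\hat\theta=0$. While some $|\langle\theta-\hat\theta,x_i\rangle|$ exceeds $\tau$, add $\pm\tau x_i$ to $\hat\theta$ with the sign of that inner product, and send the signed index. Each step lowers $\|\theta-\hat\theta\|^2$ by more than $\tau^2$. ∎

Taking $\theta=W-W_0$ and the Frobenius inner product, the lemma also describes bilinear forms $\psi W\psi'^\top$ in known vectors of norm at most one.

### C.2 Passing through the activation

**Lemma C.3.** Let $x_1,\dots,x_m$ be known row vectors of norm at most one, with $m\le nT$. Let $U$ have $N$ columns and satisfy $\|x_iU\|\le2\kappa$ for all $i$. Let $U_0$ and $\eta\in(0,1]$ be known. Fix $M,\Delta\in\mathbb R^{N\times N}$ with $\|M\|_2\le\kappa$, and fix $t>0$. A message of length
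$$\lessapprox1+\eta^{-2}\|U-U_0\|_F^2+\min\{N,\eta^{-2}\|U\|_F^2\}\tag{6}$$
determines row vectors $\psi_i$ of norm at most one and a matrix $R$ with $O(N\Lambda)$ rows such that

- (a) $\|\psi_iRM-\phi(x_iU)M\|\lesssim\Lambda\eta\sqrt{1+\|M\|_F^2}$ for every $i$;
- (b) $\|RM\|_2\lessapprox1$ and $\|R\|_2\lessapprox\sqrt N$;
- (c) $D(RM;t)\lessapprox D(M;t)$ and $\|R\Delta\|_F\lessapprox\|\Delta\|_F$.

*Proof.* Write $U_u$ for column $u$ of $U$ and $M_u$ for row $u$ of $M$, and put $z_{iu}=x_iU_u$. Let $J_u\ge0$ be the largest integer with $4^{J_u}\max\{\|M_u\|^2/\kappa^2,1/N\}\le1$. Then
$$J_u\le J:=\lfloor\log_4N\rfloor,\qquad 2^{J_u}\|M_u\|\le\kappa,\qquad\sum_u4^{-J_u}\le4(1+\|M\|_F^2).\tag{7}$$

*Step 1: deterministic approximations.* Put $\tau_j=2^{-j}\eta$. Call a pair $(u,j)$ with $0\le j\le J_u$ *active* if $\|U_u\|>\tau_j$. For an inactive pair set $z^j_{iu}=0$.

For an active pair, Lemma C.2 provides a string of length
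$$\lesssim\Lambda\big(1+4^j\eta^{-2}\|(U-U_0)_u\|^2\big)$$
that determines $z_{iu}$ within $\tau_j$ for all $i$. Obtain $z^j_{iu}$ by moving this estimate toward zero by $\tau_j$, stopping at zero. In both cases,
$$|z_{iu}^j|\le|z_{iu}|,\qquad|z^j_{iu}-z_{iu}|\le2\tau_j .$$

Define $a^0_{iu}=\phi(z^0_{iu})$, and $a^j_{iu}=\phi(z^j_{iu})-\phi(z_{iu}^{j-1})$ for $j\ge1$. Then $|a^j_{iu}|\le2|z_{iu}|$ for all $j$, and $|a_{iu}^j|\le6\tau_j$ for $j\ge1$. If $(u,j)$ is inactive, so are all earlier levels of $u$, and hence $a^j_{iu}=0$.

*Step 2: sampling.* For active pairs take independent $\xi_{uj}\sim\mathrm{Bernoulli}(4^{-j})$. Set $\xi_{uj}=0$ for the other pairs. Let $\psi_i'$ have coordinates $2^j\xi_{uj}a^j_{iu}$, and let $R'$ have rows $2^j\xi_{uj}e_u$, both indexed by $(u,j)$.

The message lists the pairs with $\xi_{uj}=1$. For each one it includes the string of $(u,j)$, and that of $(u,j-1)$ if this pair is active. It therefore determines $\psi'_i$ and $R'$. Level $j$ has at most $\min\{N,4^j\eta^{-2}\|U\|_F^2\}$ active pairs, so the expected length satisfies (6).

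*Step 3: accuracy.* We have
$$\psi_i'R'M=\sum_{u,j}4^j\xi_{uj}a^j_{iu}M_u,\qquad\mathbb E\,\psi_i'R'M=\sum_u\phi(z_{iu}^{J_u})M_u .$$
By (7), the mean is within $4\kappa\eta\sqrt{1+\|M\|_F^2}$ of $\phi(x_iU)M$. The terms with $j=0$ are deterministic. The other terms have norm at most $6\kappa\eta$ and total second moment at most $36J\eta^2\|M\|_F^2$. Fact B.1 and a union bound over $i$ give (a) with probability at least $0.9$.

*Step 4: norms.* The sum $\|\psi_i'\|^2=\sum4^j\xi_{uj}(a^j_{iu})^2$ has mean at most $16\kappa^2(J+1)$, and its random terms are at most $36$. The sum
$$(R'M)^\top R'M=\sum4^j\xi_{uj}M_u^\top M_u$$
has terms of norm at most $\kappa^2$ and mean $\preceq(J+1)M^\top M$. By Fact B.1, each of the bounds $\max_i\|\psi_i'\|^2\lesssim\Lambda$ and $\|R'M\|_2^2\lesssim\Lambda$ holds with probability at least $0.9$.

The matrix $R'^\top R'$ is diagonal, has entries at most $2N$, and has mean $\preceq(J+1)I$. Jensen's inequality and (5) give
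$$\mathbb ED(R'M;t)\le(J+1)D(M;t),\qquad \mathbb E\|R'\Delta\|_F^2\le(J+1)\|\Delta\|_F^2 .$$
Apply Markov's inequality, with failure probability $0.1$, to each of these two quantities and to the message length. Some outcome satisfies all six requirements. Finally, set $\psi_i=\psi_i'/b$ and $R=bR'$ for a known $b\asymp\sqrt\Lambda$. ∎

## Appendix D Proofs of the main results

### D.1 Proof of Theorem 3.1

Fix the inputs $X_1,\dots,X_n$ and $\epsilon\in(0,1]$. For a small constant $c_0$, put
$$\epsilon_\ell=\frac{c_0\epsilon}{\Lambda\,\ell\,C^{L+1-\ell}}\qquad(1\le\ell\le L+1).$$
Let $D_1=D(Q_1;t_1)+D(V_1;t_1)$, and let $D_\ell=D(M_{\ell-1};t_\ell)$ for $\ell\ge2$.

We construct matrices $Y_i^{(\ell)}=\Psi_i^{(\ell)}E_\ell$. The factor $\Psi_i^{(\ell)}$ is known and has rows of norm at most one. The factor $E_\ell$ has $O(N\Lambda)$ rows and need not be known. Starting from $\Psi_i^{(0)}=X_i$ and $E_0=I$, we ensure that for $\ell\ge1$,
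$$\|Y_i^{(\ell)}\|_{2\to\infty}\le2\kappa,\qquad\big\|\Pi(Y_i^{(\ell)})-f_\ell(\Pi(Y_i^{(\ell-1)}))\big\|_{2\to\infty}\lesssim\epsilon_\ell,\tag{8}$$
$$\|E_\ell\|_2\lessapprox1,\qquad D(E_\ell;t_{\ell+1})\lessapprox D_{\ell+1}.\tag{9}$$

Consider block $\ell$. Write $Q,V,M$ for its weights and $Y=\Psi E$ for $Y_i^{(\ell-1)}$. Send $\bar r$, the value of $r_\ell$ rounded up to a power of two, and put $\eta=\epsilon_\ell/(\Lambda\sqrt{\bar r})$. Then $\eta^{-2}\lessapprox t_\ell/\epsilon^2$.

By (5) and (9), each of the matrices
$$EE^\top,\qquad EQE^\top,\qquad EVV^\top E^\top,\qquad EV$$
satisfies $D(\,\cdot\,;\eta^{-2})\lessapprox D_\ell/\epsilon^2$. The one exception is $EE^\top=I$ at $\ell=1$, which is already known. Send references for these matrices at scale $\eta$. Then use Lemma C.2 to send every entry of $YY^\top$, $YQY^\top$ and $YVV^\top Y^\top$ within $\eta$, for all $n$ inputs. The cost is $\lessapprox(1+D_\ell)/\epsilon^2$.

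*Attention and normalization.* For a square matrix $B$, let $\Gamma(B)$ be diagonal with entries $\max\{1,B_{tt}\}^{-1/2}$. Define
$$\Gamma_1=\Gamma(YY^\top),\qquad A=\mathrm{SoftMax}(\Gamma_1YQY^\top\Gamma_1),\qquad\Gamma_2=\Gamma(A\Gamma_1YVV^\top Y^\top\Gamma_1A^\top).$$
Then $\Pi(f_{\rm head}(\Pi(Y);Q,V))=GYV$, where $G=\Gamma_2A\Gamma_1$.

The decoder evaluates the same formulas on the approximate entries and obtains $\hat G$. This matrix is nonnegative with row sums at most one. The three $T\times T$ matrices being approximated have entries $O(1)$. The map $a\mapsto\max\{1,a\}^{-1/2}$ is Lipschitz, and the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence every row of $\hat G-G$ has $\ell_1$ norm $O(\eta)$, and
$$\|\hat GYV-GYV\|_{2\to\infty}\lesssim\epsilon_\ell .$$
In particular, the rows of $\hat GYV$ have norm at most $2$ when $c_0$ is small.

*Feedforward map.* Apply Lemma C.3 to all rows of the known matrices $\hat G\Psi$, with $U=EV$ and $t=t_{\ell+1}$. By (5) and Lemma C.1, the cost is again $\lessapprox(1+D_\ell)/\epsilon^2$.

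Let the resulting vectors be the rows of $\Psi^{(\ell)}_i$, and put $E_\ell=RM$. Then $Y_i^{(\ell)}$ is within $O(\epsilon_\ell)$ of $\phi(GYV)M$, whose rows have norm at most $\kappa$. This proves (8). Parts (b) and (c) of the lemma give (9). Their constants do not depend on $E_{\ell-1}$, so they do not accumulate.

*Readout.* By (2) and (8), $\Pi(Y_i^{(L)})$ differs from the true final token matrix by $\lesssim\sum_\ell C^{L-\ell}\epsilon_\ell\le c_0\epsilon$. Its readout is
$$\frac{\psi E_Lw}{\max\{1,\psi E_LE_L^\top\psi^\top\}^{1/2}},$$
where $\psi$ is the CLS row of $\Psi_i^{(L)}$. Lemmas C.1 and C.2, applied to $E_Lw$ and $E_LE_L^\top$, determine it within $O(\epsilon_{L+1})$ at cost $\lessapprox(1+D_{L+1})/\epsilon^2$.

The complete message has length $\lessapprox\mathcal H(f)/\epsilon^2$ and determines every $f(X_i)$ within $\epsilon$. Apply Fact B.2 to each class $\{f:\mathcal H(f)\le2^j\}$. Since $1\le\mathcal H(f)\lesssim L^2N^2$, a union bound over $O(\Lambda)$ values of $j$ proves (3). ∎

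### D.2 Proof of Theorem 3.3

Let $B=C_2^L\Lambda^{c}$, where $C_2$ and $c$ are sufficiently large. Send $\bar r$, the value of $\max_\ell r_\ell$ rounded up to a power of two. Put
$$\eta=\frac{\epsilon}{B\sqrt{\bar r}},\qquad\eta_0=\frac{\eta}{LB^2},\qquad D_*=L+\sum_WD(W;\eta_0^{-2}).$$
Send a reference at scale $\eta_0$ for every weight matrix and for $w$. This costs $\lessapprox D_*$. The references have spectral norm at most $\kappa+1$, and
$$\Delta_*^2:=\sum_W\|W-W_0\|_F^2\lesssim\eta_0^2D_* .$$

We approximate each intermediate token matrix by $\Psi_iE$, where $\Psi_i$ is known and has rows of norm at most one. We also keep a known matrix $E_0$ such that
$$\|E\|_2,\ \|E_0\|_2\le B,\qquad\|E-E_0\|_F\le B\Delta_*.\tag{10}$$
Initially $\Psi_i=X_i$ and $E=E_0=I$.

Under (10), each of $EE^\top$, $EQE^\top$, $EU$ and $Ew$ is within $O(B^2\Delta_*)$, in Frobenius norm, of the corresponding known product. Lemma C.2 therefore sends all logits, squared row norms or readouts at one step within $\eta$, at cost $\lessapprox1+D_*/L^2$. There are three kinds of update.

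- *Attention.* Let $\hat A_a$ be the estimated attention matrices. Replace $\Psi_i$ by $(\Psi_i,\hat A_1\Psi_i,\dots,\hat A_H\Psi_i)$, and replace $E$ by the vertical stack of $E,EV_1,\dots,EV_H$.
- *Normalization.* Both choices of $\mathsf N$ multiply a row by a bounded Lipschitz function of its squared norm. Multiply each row of $\Psi_i$ by the estimated factor.
- *Feedforward map.* Apply Lemma C.3 to the rows of $\Psi_i$, with matrix $EU$, reference $E_0U_0$, and $\Delta=M-M_0$. Append the resulting vectors to the rows of $\Psi_i$, and stack $RM$ below $E$. By (5), this costs $\lessapprox1+D_*/L^2+D(U;\eta_0^{-2})$.

Update $E_0$ in the same way, using the references in place of the weights. After each update, divide $\Psi_i$ by a constant to restore its row bound, and multiply $E$ and $E_0$ by that constant. The number of rows of $E$ grows, but the costs in Lemmas C.2 and C.3 do not depend on it.

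To verify (10), note that Lemmas C.1 and C.3 give
$$\|RM_0\|_2\le\|RM\|_2+\|R\|_2/N\lessapprox1,\qquad\|R(M-M_0)\|_F\lessapprox\Delta_* .$$
So if (10) holds with a number $b$ in place of $B$, it holds after one update with $O(b+\Lambda^{c})$. There are $4L$ updates, which proves (10) for large $C_2$.

Each exact operation is $O(1)$-Lipschitz on matrices with bounded rows, and each update adds an error $\lesssim\Lambda\eta\sqrt{\bar r}$. By induction, the accumulated error stays below $\epsilon/2$. The approximations to normalized tokens thus have norm at most $2$, as Lemma C.3 requires.

The total message length is $\lessapprox D_*$. Since $\eta_0^{-2}\lessapprox C_1^L\max_\ell r_\ell/\epsilon^2$ for a suitable $C_1$, inequality (5) gives $D_*\lessapprox\mathcal H(f)/\epsilon^2$. Conclude as in Section D.1. ∎

### D.3 Shattering constructions

From now on, $\phi$ is the ReLU. All tokens of an input equal one vector $x$, and all $Q_\ell$ are zero. A block then acts as $x\mapsto\Pi(\phi(\Pi(xV))M)$. Our networks have $\|V_\ell\|_2\le1$ and $\|M_\ell\|_2\le C$, so they satisfy (2). Matrices are padded with zeros.

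A class *shatters $P$ points at height $\gamma\le1$* if it realizes every vector of $\{0,\gamma\}^P$ on some $P$ inputs.

**Lemma D.1.** Such a class has $\mathrm{GAP}_n\ge\frac\gamma8\min\{1,\sqrt{P/n}\}$.

*Proof.* Let the input be uniform on the $P$ points, and let the label $y$ be an independent uniform sign. Use the loss $(1-yv)/2$, with the prediction $v$ clipped to $[-1,1]$. Every population risk equals $1/2$.

Let $Z_a$ be the sum of the labels observed at point $a$, and choose $f(a)=\gamma\mathbf 1[Z_a>0]$. The expected gap is $\gamma P\,\mathbb E|Z_1|/(4n)$. With $x=n/P$, we have $\mathbb EZ_1^2=x$ and $\mathbb EZ_1^4\le x+3x^2$. Hölder's inequality gives $\mathbb E|Z_1|\ge x/\sqrt{1+3x}\ge\frac12\min\{x,\sqrt x\}$. ∎

**Proposition D.2 (Storage near the noise floor).** Let $32\le h\le k\le N$ with $s_k>0$, and let $1\le\mu\le N/h$ be an integer. Then $\mathcal F(s)$ shatters $\gtrsim\mu kh/\omega(h)^4$ points at height
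$$\gamma\gtrsim\frac{\min\{1,\ Ks_ks_h/\sqrt\mu\}}{\omega(h)^4\sqrt{\log N}} .$$
In the networks used, $V_2,\dots,V_L$ have rank at most $h$.

*Proof.* *Step 1: the code.* For $h$ below an absolute constant, take $q=4$ and $\nu=1$. Otherwise, let $q$ be the least power of two with $q\ge\omega(h)$, and let $\nu$ be the largest integer with $q^{\nu+1}\le h/2$. Put $\lambda=q^\nu$. In both cases,
$$q\lesssim\omega(h),\qquad1\le\nu\le q-2,\qquad\nu^\nu\le q,\qquad\lambda q\le h/2 .$$

Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The matrix $\mathsf H=(\lambda^{-1/2}\chi(\xi\cdot x))_{\xi,x\in\mathbb F^\nu}$ is symmetric and orthogonal.

Monomials of degree $q-1$ are linearly independent as functions on $\mathbb F^\nu$. The homogeneous polynomials of that degree therefore form a function space of dimension
$$d=\binom{q+\nu-2}{\nu-1}\ge\frac{q^{\nu-1}}{\nu^\nu}\gtrsim\frac h{q^4}.$$
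Fix a set $\mathcal B\subset\mathbb F^\nu$ of $d$ points on which their values can be prescribed freely. Such a polynomial $g$ encodes the $d$ arbitrary bits $\mathbf 1[\chi(g(b))=-1]$, $b\in\mathcal B$.

A *codeword* for $g$ is a unit vector
$$c(x)=\lambda^{-1/2}\chi(g(x)+g_0(x)),\qquad\deg g_0\le q-2 .$$
The sum $\sum_{t\in\mathbb F}t^i$ is $0$ for $0\le i\le q-2$ and is $1$ for $i=q-1$. Hence $\sum_t(g+g_0)(x+tb)=g(b)$. It follows that, for every $x$,
$$\#\{t\in\mathbb F:c(x+tb)<0\}\text{ is odd}\iff\chi(g(b))=-1.\tag{11}$$

If $g_0$ is uniformly random, polynomial interpolation shows that the signs of $c$ are uniform and $(q-1)$-wise independent. Each coordinate of $\sqrt\lambda\,c\mathsf H$ then has $(q-2)$-th moment at most $q^{(q-2)/2}$. Summing over the $\lambda\le q^{q-2}$ coordinates shows that every $g$ has a codeword with
$$\|c\mathsf H\|_\infty\le q^{3/2}/\sqrt\lambda.\tag{12}$$

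Now multiply such a codeword by a uniform sign and by an independent uniform character $x\mapsto\chi(\xi\cdot x)$. This adds an affine polynomial to $g_0$, so it preserves (11). It also preserves (12), because it permutes the Fourier coefficients up to sign. The resulting random codeword satisfies $\mathbb Ec=0$ and $\mathbb Ec^\top c=I/\lambda$.

*Step 2: the table.* Let $k_1$ be the largest power of two not exceeding $k/8$. Then $\lambda$ divides $k_1$. Put $G=k_1/\lambda$ and $m=\lfloor N/2\rfloor$.

Divide the columns of an $m\times k_1$ matrix $\mathsf C$ into $G$ blocks of length $\lambda$. For $0\le i<\mu k_1$, place cell $i$ in row $i\bmod m$ and block $\lfloor i/(\mu\lambda)\rfloor$. These positions are distinct because $\mu\lambda\le m$. Each block has $\mu\lambda$ cells, and each row has at most $\mu$.

Given $\mu k_1d$ labels, fill each cell with an independent random codeword encoding $d$ of them. Leave the other entries zero. Let $\mathsf H'$ be the $G\times G$ orthogonal Sylvester–Hadamard matrix, and put $\mathsf T=\mathsf C(\mathsf H'\otimes\mathsf H)$.

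The rows of $\mathsf C$ are independent, have squared norm at most $\mu$, and satisfy $\mathbb E\mathsf C^\top\mathsf C=\mu I$. By (12), each entry of $\mathsf T$ is a sum of at most $\mu$ independent symmetric terms of size at most $q^{3/2}/\sqrt{k_1}$. Fact B.1 and Hoeffding's inequality give an outcome with
$$\|\mathsf T\|_2\le\Theta,\qquad\max_{a,i}|\mathsf T_{ai}|\le\theta:=\Theta/\sqrt{k_1},\qquad\Theta\asymp q^{3/2}\sqrt{\mu\log N}.$$
The number $\Theta$ does not depend on the labels.

*Step 3: the first block.* Consider the cell in row $a$ and block $\beta$, with codeword $c$, and let $b\in\mathcal B$. Define a mask $\mathsf m\in\{-1,0,1\}^{k_1}$ by
$$\mathsf m(\beta',\xi)=\sqrt G\,\mathsf H'_{\beta\beta'}\,\mathbf 1[\xi\cdot b=0].$$
The corresponding input is $3^{-1/2}(e_a,\ \mathsf m/\sqrt{k_1},\ 1)$. It has norm at most one and does not depend on the labels.

Ignore $\Pi$ for the moment. Let $V_1$ produce the $4k_1$ preactivations $\pm\mathsf T_{ai}\pm\theta\mathsf m_i$ and the constant $1$. It has rank at most $2k_1+1\le k$ and norm $O(\Theta)$. Since $|\mathsf T_{ai}|\le\theta$,
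$$\mathsf T_{ai}\mathsf m_i=\tfrac12\big(|\mathsf T_{ai}+\theta\mathsf m_i|-|\mathsf T_{ai}-\theta\mathsf m_i|\big),$$
so these products are linear in the activations.

Let $M_1$ form the products, sum their $G$ blocks with weight $G^{-1/2}$, apply $\mathsf H$, and pass on the constant. It has rank at most $\lambda+1\le h$ and norm $O(1)$. By orthogonality of $\mathsf H'$, the block sum is $c\mathsf H$ restricted to $\{\xi:\xi\cdot b=0\}$. The output is therefore $(y,1)$, where
$$y(x)=\frac1q\sum_{t\in\mathbb F}c(x+tb).$$

*Step 4: the second block.* Put $v_i=-1+2i/q$ for $0\le i\le q$. The piecewise linear function on $[-1,1]$ with value $i\bmod2$ at $v_i$ can be written as $\sum_{i<q}\alpha_i\phi(v-v_i)$, with $|\alpha_i|\le q$. By (11), its value at $v=\sqrt\lambda\,y(x)$ is the required label, for every $x$. The label thus equals
$$\sum_{x\in\mathbb F^\nu}\sum_{i<q}\frac{\alpha_i}{\sqrt\lambda}\,\phi\Big(y(x)-\frac{v_i}{\sqrt\lambda}\Big).$$
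This is computed by a block with $\lambda q\le N$ neurons. Its matrix $V_2$ has rank at most $h$ and norm at most $\sqrt{2q}$. Its matrix $M_2$ has rank one and norm at most $q^{3/2}$.

*Step 5: scaling.* Multiply $V_1,M_1,V_2,M_2$ by label-independent factors so that their norms are at most $s_k/\kappa$, $s_h/\kappa$, $1$ and $1$. The envelope constraints then hold, and $\Pi$ acts as the identity in these two blocks. By homogeneity, the output is the label times
$$\gamma_0\asymp\frac{s_ks_h}{q^{7/2}\sqrt{\mu\log N}} .$$
Let each remaining block multiply this coordinate by $C$, using rank-one matrices. The final height is $\min\{1,C^{L-2}\gamma_0\}$. ∎

**Proposition D.3 (Storage far above the noise floor).** For every $A_0\ge1$ there is a constant $A$ with the following property. Let $32\le k\le N$, put $\sigma=\min\{1,s_k\}$, and suppose that
$$u:=L+\log_C\sigma\ge A\log(NL).$$
Then $\mathcal F(s)$ shatters $\gtrsim Nku^2$ points at height $\gamma\gtrsim1$. In the networks used, every $V_\ell$ has rank at most $k$ and satisfies $\sigma_7(V_\ell)\le N^{1-A_0}$.

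*Proof.* Put $N_1=\lfloor N/8\rfloor$, $k_1=\lfloor k/8\rfloor$ and $u_1=\lfloor c_1u\rfloor$, for a small constant $c_1$. The points are triples $(a,j,b)\in[N_1u_1]\times[k_1]\times[u_1]$. Encode labels $\beta_{ajb}\in\{0,1\}$ as
$$\theta_{aj}=\sum_b2\beta_{ajb}3^{-b}\in[0,1].$$

Set $\rho=1/(4NL)$, $\eta=(NL)^{-A_0}$ and $\zeta=\eta^2/(NL)$. The network carries six nonnegative state coordinates. Four of them hold the input $\rho\cdot(1,a,j,b)$. The other two hold registers $z,y\in[0,1]$, initially zero. Each quantity is stored multiplied by a *scale* that is at most $\rho$ and does not depend on the input or the labels.

For an integer $i$ and $v\in[0,1]$, we use the identity
$$v\,\mathbf 1[i=0]=\phi(i+v)-\phi(i)-\phi(i-1+v)+\phi(i-1).\tag{13}$$

A *weak block* copies the state through six neurons. Its other neurons have incoming and outgoing weights of size at most $\eta$. By homogeneity, such a block can evaluate instances of (13) with coefficients at most $NL$. It can then add them, with multipliers in $[0,1]$, to any coordinate whose scale is at most $\zeta$ times the smallest scale it reads.

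The network has four phases.

1. *Lookup.* Split $[N_1u_1]$ into $u_1$ groups of size $N_1$, and use two weak blocks for each group. The first writes $v_{j'}=\sum_{a'}\theta_{a'j'}\mathbf 1[a=a']$ to $k_1$ scratch coordinates at scale $\sigma\zeta\rho$, where $a'$ ranges over the group. Its weights into these coordinates are at most $\sigma\eta$. The second adds $\sum_{j'}v_{j'}\mathbf 1[j=j']$ to $z$ and drops the scratch coordinates. At the end, $z=\theta_{aj}$ at scale $\sigma\zeta^2\rho$.

2. *Amplification.* Use $\lceil L-u\rceil$ blocks that copy the state and multiply the coordinate of $z$ by a factor in $[1,C]$. Since $L-u=\log_C(1/\sigma)$, they can bring its scale to exactly $\zeta^2\rho$.

3. *Extraction.* For $b'=1,\dots,u_1$, a weak block adds $z\mathbf 1[b=b']$ to $y$, at scale $\zeta^3\rho$. The next block removes the leading ternary digit of $z$ by
$$z\mapsto3\big(\phi(z)-2\phi(z-\tfrac13)+2\phi(z-\tfrac23)\big).$$
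In this block, three neurons replace the one that copies $z$. They have incoming weights $1/2$ from $z$, incoming weights at most $\eta$ in size from the constant coordinate, and outgoing weights $(1,-2,2)/3$. The scale of $z$ falls by a factor of $18$, and $\lceil\log_C18\rceil$ amplifying blocks restore it.

4. *Output.* Now $\beta_{ajb}=\phi(3y-1)-\phi(3y-2)$. One block with weights at most $\eta$ computes this at scale $\zeta^4\rho$ and discards the state. Rank-one blocks raise the scale to $1/2$ in $O(A_0\log(NL))$ steps. Any remaining blocks copy it.

The construction uses $L-u+O(u_1)+O(A_0\log(NL))$ blocks. This is at most $L$ when $c_1$ is small and $A$ is large. Each block has at most $6+N/2\le N$ neurons, and all vectors have norm less than one, so $\Pi$ acts as the identity.

It remains to check the spectra. Each $V$ is a contraction of rank at most six plus a matrix of norm at most $N\eta\le1/L$. It reads at most $6+k_1\le k$ coordinates, and $V_1$ reads only the state.

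Each amplifying $M$ has norm at most $C$, and its other nonzero singular values, at most five in number, equal one. Every other $M$ has norm at most $1+1/L$ and rank at most $k$. It differs from a matrix of rank at most six by a matrix of norm at most $\sigma$, so $\sigma_7(M)\le s_k$.

Divide all matrices by $1+1/L$. Since $s_1\ge C$ and $s_6\ge1$, the network now belongs to $\mathcal F(s)$. Its height is $\frac12(1+1/L)^{-2L}\ge e^{-2}/2$. ∎

### D.4 Proof of Theorem 3.2

*Upper bound.* On $\mathcal F(s)$ we have $r_\ell\le2r$. Since $\ell^2\lesssim C^\ell$, it follows that $t_\ell\lesssim C^{2i}r$ with $i=L-\lfloor\ell/2\rfloor\in[L]$. Each $i$ arises from at most two values of $\ell$. Also $\mathcal H(s)\ge L/2$. By (5), $\mathcal H(f)\lesssim\mathcal H(s)$. Now integrate the tail bound (3) and use $\mathrm{GAP}\le1$.

*Lower bound.* Put $u_j=L+\log_C\min\{1,s_j\}$ and $x_j=K^2rs_j^2/N$. Since $r\le\kappa^2N$, we have $x_j\le\kappa^4C^{2u_j}$. The contribution of index $j$ to $\mathcal H(s)$ is
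$$N\sum_{i=0}^{L-1}\log(1+C^{-2i}x_j)\lesssim N\min\{1,x_j\}(1+\log_+x_j)^2.\tag{14}$$

Let $I=\{j:u_j\ge A\log(NL)\}$, with $A$ from Proposition D.3 for $A_0=1$. Then
$$\mathcal H(s)\lessapprox N\sum_{j\in I}u_j^2+\Sigma,\qquad\Sigma:=\sum_j\min\{N,K^2rs_j^2\}.$$
It suffices to prove the lower bound with each of these two terms in place of $\mathcal H(s)$.

Suppose $I$ is nonempty. Since $u_1=\dots=u_{32}=L$ and $\sum_{j\le N}1/j\le\Lambda$,
$$\sum_{j\in I}u_j^2\le\Lambda\max_{k\in I,\ k\ge32}ku_k^2 .$$
Proposition D.3 and Lemma D.1 therefore handle the first term.

For the second term, define
$$\Phi(k,h)=k\min\{N,\ K^2s_k^2\,hs_h^2\}\qquad(32\le h\le k\le N).$$
We claim that
$$\mathrm{GAP}_n(\mathcal F(s))\gtrapprox\omega(h)^{-6}\min\{1,\sqrt{\Phi(k,h)/n}\}\qquad\text{if }Ks_ks_h\ge1\text{ or }n\ge N^2.\tag{15}$$
Put $a=Ks_ks_h$, which we may assume is positive, and apply Proposition D.2 and Lemma D.1. If $a\ge1$, take $\mu=\lfloor\min\{a^2,N/h\}\rfloor$. Then $a/\sqrt\mu\ge1$ and $\mu kh\ge\Phi(k,h)/2$. If $a<1$ and $n\ge N^2$, take $\mu=1$. Then $a\min\{1,\sqrt{kh/n}\}=\sqrt{a^2kh/n}\ge\sqrt{\Phi(k,h)/n}$. This proves (15).

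For part 1, take $h=r_0$, so that $s_h\ge1$ and
$$\Sigma\le\frac r{r_0}\sum_j\min\{N,K^2hs_j^2\}.$$
A term with $j>h$ and $Ks_j\ge1$ is at most $\Phi(j,h)/j$. The terms with $j\le h$ are each at most $N$, and those with $Ks_j<1$ are each at most $h$. These last two groups together contribute at most
$$\min\{2Nh,K^2hr\}\le2(r/r_0)\Phi(h,h).$$
Hence $\Sigma\lessapprox(r/r_0)^2\Phi(k,h)$ for some $k\ge h$ with $Ks_ks_h\ge1$. Apply (15).

For part 2, choose $h\ge32$ to maximize $hs_h^2$. Then $r\lesssim\Lambda hs_h^2$. The terms of $\Sigma$ with $j\le h$ sum to at most $\min\{Nh,K^2r^2\}\lesssim\Lambda^2\Phi(h,h)$. Each term with $j>h$ is $\lesssim\Lambda\Phi(j,h)/j$. Hence $\Sigma\lessapprox\Phi(k,h)$ for some $k\ge h$, and (15) completes the proof. ∎

## Appendix E Verification of the examples

**Upper bounds in Examples 5.1 and 5.2.** The constraints imply $r_\ell\lesssim S$. We have
$$D(W;t)\le t\|W\|_F^2,\qquad D(W;t)\le\frac2p\,N^{1-p/2}t^{p/2}\sum_j\sigma_j(W)^p,\qquad D(W;t_\ell)\lesssim NL\operatorname{rank}(W).$$
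The middle inequality uses $\log(1+x)\le\frac2px^{p/2}$. For fixed $p>0$, we also have $\sum_\ell t_\ell^{p/2}\lesssim(K^2S)^{p/2}$. Substituting into Theorem 3.1 gives the stated bounds.

**Lower bound in Example 5.1.** Put $h=\lfloor S/(2C^p)\rfloor\ge32$. For $k\ge h$, consider the envelope equal to $C$ for $j\le h$, to $(h/k)^{1/p}$ for $h<j\le k$, and to zero afterwards. It satisfies $\sum_js_j^p\le S$, so all matrices in Proposition D.2 obey the Schatten constraint.

If $K^2h\le N$, take $k=h$. Then $\Phi(k,h)\ge K^2h^2$. Otherwise take $k=\lfloor\min\{N,h(K^2h/N)^{p/2}\}\rfloor$. Then $K^2s_k^2h\ge N$, so $\Phi(k,h)=Nk$. In both cases $Ks_ks_h\ge1$. Thus (15) proves the claim with $N^2$ in place of $L^2N^2$, which suffices when $L\lesssim\log(NL)$.

For larger $L$, apply Proposition D.3 with $k=N$ and $A_0=1+1/p$. Then $u\ge L/2$, and every $V_\ell$ satisfies $\sum_j\sigma_j(V_\ell)^p\le7$. The class therefore shatters $\gtrsim L^2N^2$ points at constant height.

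**Lower bound in Example 5.2.** Use the same two propositions with $k=h=\lfloor S\rfloor$ and $s_j=C\,\mathbf 1[j\le k]$.

**Example 5.3.** Here $r\asymp r_0\asymp1$ and $x_j\asymp K^2j^{-2\tau}/N$. Summing the left side of (14) over $j$ gives
$$\mathcal H(s)\asymp\begin{cases}K^2,&K^2\le N,\\ N(K^2/N)^{1/(2\tau)},&N\le K^2\le N^{2\tau+1},\\ N^2\big(1+\log(K^2/N^{2\tau+1})\big)^2,&K^2\ge N^{2\tau+1}.\end{cases}$$
This agrees with the stated minimum up to logarithms, and part 1 of Theorem 3.2 applies. With $h=r_0$ in Proposition D.2 and $A_0=1+\tau$ in Proposition D.3, the value matrices also obey the envelope. ∎
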